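# Consistency of Gaussian Process Hyperparameter Estimates under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization fits hyperparameters to evaluations whose locations were chosen from earlier outcomes. We determine when this is consistent for exactly observed Matérn processes on a bounded domain. Under weak conditions on the spacing of the inputs, maximum likelihood recovers the smoothness for every adaptive sampling rule. In the isotropic single-task model it also recovers the scale. Task correlations and anisotropy are recovered if the fill distance $h_n$ in some cube satisfies $h_n^d\log n\to0$. The same statements hold for the hyper-posterior. The threshold is sharp in every dimension: there are rules that keep $h_n^d\log n$ below any given constant and still make independent tasks appear correlated.

---

When a function is expensive to evaluate, its inputs are rarely fixed in advance. Bayesian optimization (BO) fits a Gaussian process (GP) to the available evaluations and lets the fit select the next input. The smoothness, the signal variance, the lengthscales and the correlations with any simulators are estimated from these same evaluations. This raises a basic question: if the GP model is correct, do the estimates converge to the true values?

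For inputs that do not depend on the function, the Matérn model has a developed fixed-domain theory. Known smoothness is treated in [1], [2], and unknown smoothness in [3]–[5]. In [5], consistency is proved for quasi-uniform inputs, and the authors expect uniformity to be unnecessary. Recent works [6]–[8] address limit distributions and efficiency. In the BO literature, [9]–[11] bound the optimization error under unknown hyperparameters, and [12] reports that task correlations are hard to infer.

To our knowledge, consistency under general data-dependent sampling has remained open, apart from simple cases such as an unknown scale with known smoothness. The likelihood keeps its usual formula, but the observations are no longer Gaussian conditionally on the inputs. The difficulty is real: Lai and Wei [13] showed that feedback can destroy consistency even in linear regression.

Our starting point is the safety analysis of Lübsen and Eichler [14], which builds on [15], [16]. They cover all correlation matrices in a confidence set by comparing each with an inflated reference model. The comparison is a property of the kernels, so it holds for whichever inputs the optimizer selects. We apply it to likelihoods instead of error bounds. Polynomially many reference models, fixed before sampling starts, then dominate every likelihood on every admissible design. The classical bracketing and testing arguments [17], [18] thereby become available for adaptive data.

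The contributions are the following:

1. The smoothness, and the scale of the isotropic single-task model, are estimated consistently without any exploration requirement (Theorem 6).
2. Correlations and anisotropy are estimated consistently if $h_n^d\log n\to0$, even when the space-filling inputs are themselves chosen adaptively (Theorem 7 and Corollary 9).
3. This threshold cannot be weakened, and the spacing condition for the scale cannot be dropped (Theorem 10).

## I. Fundamentals

### A. Multi-Task Gaussian Processes

Let $\mathcal X=[0,1]^d$. Let $f=(f_1,\dots,f_u)$ be a centered GP on $\mathbb R^d$ with continuous paths and

$$
\operatorname{cov}(f(x),f(x'))=\Sigma\int_{\mathbb R^d}\frac{e^{\mathrm i\omega^T(x-x')}}{(\alpha^2+\omega^TA\omega)^{s}}\,\mathrm d\omega,\qquad s=\nu+\frac d2 .
$$

Write $\Sigma=e^aS$. The matrices $S$ and $A$ are positive definite with determinant one, and $\alpha,\nu>0$. The hyperparameter $\theta=(a,S,A,\alpha,\nu)$ ranges over $\Theta=\mathbb R\times\Theta'$ with $\Theta'$ compact, so the scale is unrestricted. A component is *known* if it is constant on $\Theta'$. The extreme values of $\nu$ and $s$ are $\nu_\pm$ and $s_\pm$.

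The true value is $\theta_0\in\Theta$, with law $\mathbb P_0$. For $u=1$, $e^a$ is the microergodic scale parameter. No claim is made about $\alpha$, which cannot be estimated consistently for $d\le3$ [1]. Constants $c,C>0$ may change between lines and never depend on $n$, $\theta$ or the inputs.

### B. Adaptive Sampling

A *sampling rule* chooses an input $x_k\in\mathcal X$ and a task $i_k$ as measurable functions of $y_1,\dots,y_{k-1}$ and an independent random seed. It then observes $y_k=f_{i_k}(x_k)$. No pair $(x_k,i_k)$ is repeated. Let $\mathcal F_n$ be generated by the seed and $y_{1:n}$, and let $K_{\theta,n}$ be the Gram matrix of the first $n$ pairs.

Given the past, $y_k$ is Gaussian with the usual posterior mean and variance [19]. Hence, given the seed, $y_{1:n}$ has density

$$
p_n(\theta)=\frac{e^{-Q_n(\theta)/2}}{\sqrt{(2\pi)^n\det K_{\theta,n}}},\qquad Q_n(\theta)=y_{1:n}^TK_{\theta,n}^{-1}y_{1:n}.
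$$

The form $Q_n(\theta)$ is the sum of the squared standardized innovations, so it is $\chi^2_n$ under $\mathbb P_\theta$. The ratio $\Lambda_n(\theta)=p_n(\theta)/p_n(\theta_0)$ is the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ on $\mathcal F_n$. Moreover,

$$
n\Delta_n(\theta):=\log\frac{\det K_{\theta,n}}{\det K_{\theta_0,n}}=Q_n(\theta_0)-Q_n(\theta)-2\log\Lambda_n(\theta).\tag{1}
$$

For a fixed integer $B\ge0$, we study the set of plausible hyperparameters

$$
\mathcal C_n=\{\theta\in\Theta:\Lambda_n(\theta)\ge n^{-B}\}.
$$

It contains every maximum likelihood estimate (MLE).

Let $q_n$ be the smallest distance between two of the first $n$ inputs that belong to the same task, capped at $1$. Put $L_n=1+\log(1/q_n)$.

**Assumption 1.** There is an integer $p\ge1$ such that $L_n\le n^p$ for all large $n$.

The assumption concerns only the realized inputs, and our results hold almost surely on the event that it is satisfied. It allows exponentially close inputs and does not require them to become dense anywhere.

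### C. Comparison of Kernels

For a real measure $\mu=\sum_jc_j\delta_{x_j}$ with coefficient vector $\mathbf c$, put $\hat\mu(\omega)=\sum_jc_je^{\mathrm i\omega^Tx_j}$ and

$$
\|\mu\|_s^2=\int|\hat\mu(\omega)|^2(1+|\omega|^2)^{-s}\,\mathrm d\omega .
$$

The following inequalities are of a standard type, cf. [20].

**Lemma 2.** Let $d/2<s_1\le s\le s'\le s_2$. If the $x_j$ have mutual distances at least $q\in(0,1]$, then

(i) $c\,q^{2s-d}|\mathbf c|^2\le\|\mu\|_s^2\le Cq^{-d}|\mathbf c|^2$,

(ii) $\|\mu\|_{s'}\le\|\mu\|_s\le(C/q)^{s'-s}\|\mu\|_{s'}$.

If the $x_j$ are any points of $\mathcal X$, $R\ge1$, and $\hat\mu(k)=0$ for all $k\in\mathbb Z^d$ with $|k|\le R$, then

(iii) $\|\mu\|_{s'}\le(C/R)^{s'-s}\|\mu\|_s$.

The constants depend only on $d,s_1,s_2$.

*Proof:* See Appendix A. ∎

The first part of the next lemma extends the comparison of [14] from correlation matrices to all hyperparameters.

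**Lemma 3.** For every design and all $\theta,\theta'\in\Theta$,

(i) $K_{\theta,n}\preceq e^{CL_n|\theta-\theta'|}K_{\theta',n}$,

(ii) $|\nu-\nu_0|\log n\le C(1+|a|+|\Delta_n(\theta)|)$.

If $u=1$ and $A$ is known, then also

(iii) $|\Delta_n(\theta)-(a-a_0)|\le CL_n|\nu-\nu_0|+Cn^{-2/(d+2)}$.

*Proof:* Let $K^\circ_s$ be the Gram matrix for $\Sigma=I$, $A=I$, $\alpha=1$. A vector $\mathbf c\in\mathbb R^n$ defines one measure $\mu_i$ per task, and $\mathbf c^TK_s^\circ\mathbf c=\sum_i\|\mu_i\|_s^2$. Comparing spectral densities gives

$$
C^{-1}e^aK_s^\circ\preceq K_{\theta,n}\preceq Ce^aK_s^\circ,\tag{2}
$$

also for $s$ in the larger interval $[s_--\nu_-/2,\,s_++1]$.

(i) At fixed $s$, changing the other components changes the spectral density matrix by a factor of at most $e^{C|\theta-\theta'|}$ in the semidefinite order. With the other components fixed and $\mathbf c\neq0$, the function $s\mapsto\log\mathbf c^TK_{\theta,n}\mathbf c$ is convex by Hölder's inequality. By (2) and Lemma 2(ii), its oscillation on the larger interval is at most $CL_n$. It is therefore $CL_n$-Lipschitz on $[s_-,s_+]$.

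(ii) We may assume that $n$ is large. Choose $R=cn^{1/d}$ with $u(2R+1)^d\le n/2$. The condition of Lemma 2(iii) holds for all tasks on a subspace of codimension at most $n/2$. For $s<s'$, all eigenvalues of $(K_s^\circ)^{-1}K_{s'}^\circ$ are at most $1$. By the Courant–Fischer theorem, at least half of them are at most $(C/R)^{2(s'-s)}$. Thus

$$
\frac1n\log\frac{\det K_s^\circ}{\det K_{s'}^\circ}\ge\frac{s'-s}{d}\log n-C.
$$

Apply this to the exponents of $\theta$ and $\theta_0$, and use (2).

(iii) By the proof of (i), replacing $\nu$ by $\nu_0$ changes $\Delta_n$ by at most $CL_n|\nu-\nu_0|$. The scale contributes exactly $a-a_0$. The two remaining spectral densities differ only in $\alpha$, hence by at most $C(1+|\omega|^2)^{-s_0-1}$. All generalized eigenvalues of their Gram matrices lie in $[1/C,C]$. By Lemma 2(iii), all but $2(2R+1)^d$ of them are $1+O(R^{-2})$. Take $R=n^{1/(d+2)}$. ∎

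## II. Consistency under Adaptive Sampling

We first reduce $\mathcal C_n$ to a set of reference models. We then treat the MLE and finally the hyper-posterior. By taking a countable union, the exponent $p$ in Assumption 1 may be fixed throughout.

### A. Reference Models

**Proposition 4.** For $n\ge2$ there are deterministic sets $\Theta_n\subset\Theta$, with at most $n^{C_0}$ points in each slab $\{j\le a<j+1\}$, such that

$$
\mathcal C_n'=\{\theta\in\Theta_n:\Lambda_n(\theta)\ge e^{-1}n^{-B}\}
$$

has the following properties.

(i) If $L_n\le n^p$, every point of $\mathcal C_n$ is within $2/n$ of $\mathcal C_n'$.

(ii) For any events $E_n(\theta)\in\mathcal F_n$,

$$
\mathbb P_0\{E_n(\theta)\text{ occurs for some }\theta\in\mathcal C_n'\}\le e\,n^B\sum_{\theta\in\Theta_n}\mathbb P_\theta(E_n(\theta)).\tag{3}
$$

*Proof:* Take a net of $\Theta$ with mesh $cn^{-p-1}$, and obtain $\Theta_n$ by increasing $a$ by $1/n$ at every net point. For small $c$, Lemma 3(i) assigns to each $\theta$ a point $\theta'\in\Theta_n$ within $2/n$ such that

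$$
K_{\theta,n}\preceq K_{\theta',n}\preceq e^{2/n}K_{\theta,n}
$$

for all designs with $L_n\le n^p$ simultaneously. Then $Q_n(\theta')\le Q_n(\theta)$ and $\det K_{\theta',n}\le e^2\det K_{\theta,n}$. Hence $p_n(\theta')\ge p_n(\theta)/e$, which proves (i).

For (ii), sum the inequalities $\mathbb P_0(E_n(\theta),\,\theta\in\mathcal C_n')\le en^B\,\mathbb E_0[\Lambda_n(\theta)\mathbf 1_{E_n(\theta)}]$. ∎

By (3), the data must look typical under every plausible reference model. We first use this to control the scale and the determinants.

**Lemma 5.** For every sampling rule, the following holds almost surely.

(i) For each $\epsilon>0$ and all large $n$, $|a|<\epsilon\log n$ on $\mathcal C_n'$.

(ii) For each $\epsilon\in(0,1)$ there is a constant $M$ such that, for all large $n$, $|\Delta_m(\theta)|\le3\epsilon$ whenever $\theta\in\mathcal C_n'$ and $M\log n\le m\le n$.

*Proof:* (i) Fix $m$ with $m\epsilon/2\ge B+C_0+2$. For $\delta>0$ let

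$$
F=\{q_m\ge\delta,\ \delta\le|y_{1:m}|\le1/\delta\}.
$$

On $F$, (2) and Lemma 2(i) place the eigenvalues of $K_{\theta,m}$ in $[ce^a,Ce^a]$, with constants depending on $m$ and $\delta$. Hence

$$
p_m(\theta)\le Ce^{-ma/2}\exp(-ce^{-a})\le C'e^{-m|a|/2}\quad\text{on }F.
$$

Integration over $|y_{1:m}|\le1/\delta$ gives $\mathbb P_\theta(F)\le Ce^{-m|a|/2}$.

Apply (3) with $E_n(\theta)=F$ if $|a|\ge\epsilon\log n$, and $E_n(\theta)=\emptyset$ otherwise. The right side is $O(n^{-2})$, so the Borel–Cantelli lemma proves the claim on $F$. Finally, $\mathbb P_0(F)\to1$ as $\delta\to0$.

(ii) By (i), only $\Theta_n^*=\{\theta\in\Theta_n:|a|\le\log n\}$ matters. It has at most $n^{C_0+1}$ points for large $n$. Put $H=B+C_0+4$ and $M=8H/\epsilon^2$. For $\theta\in\Theta_n^*$, let $E_n(\theta)$ be the event that

$$
|Q_m(\theta)-m|>\epsilon m\quad\text{or}\quad\Lambda_m(\theta)<n^{-H}
$$

for some $m\in[M\log n,n]$. Under $\mathbb P_\theta$, the two alternatives have probabilities at most $2e^{-\epsilon^2m/8}$ and $n^{-H}$. Thus $\mathbb P_\theta(E_n(\theta))\le3n^{1-H}$, and (3) is summable.

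Under $\mathbb P_0$, Markov's inequality and the same chi-square bound show that eventually $\Lambda_m(\theta)\le n^H$ and $|Q_m(\theta_0)-m|\le\epsilon m$ for all these $m$ and $\theta$. Now (1) gives $m|\Delta_m(\theta)|\le2\epsilon m+2H\log n\le3\epsilon m$. ∎

### B. Maximum Likelihood

#### Single-Task

The first main result needs no exploration. Its first part holds for any number of tasks.

**Theorem 6.** For every sampling rule, the following holds almost surely.

(i) Under Assumption 1, $\sup_{\theta\in\mathcal C_n}|\nu-\nu_0|\to0$.

(ii) If $u=1$, $A$ is known and $L_n=o(n)$, then also $\sup_{\theta\in\mathcal C_n}|a-a_0|\to0$.

*Proof:* By Proposition 4(i), it suffices to consider $\mathcal C_n'$. Lemma 5(ii) with $m=n$ and Lemma 3(ii) give, for large $n$,

$$
|\nu-\nu_0|\le C\,\frac{1+|a|}{\log n}\qquad\text{on }\mathcal C_n'.\tag{4}
$$

With Lemma 5(i), this proves (i).

For (ii), fix $\epsilon$ and use Lemma 5(ii) with $m=\lceil M\log n\rceil$. Lemma 3(iii) and (4) yield

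$$
|a-a_0|\le3\epsilon+C(1+|a|)\frac{L_m}{\log n}+Cm^{-2/(d+2)}\qquad\text{on }\mathcal C_n'.
$$

Since $L_m=o(m)=o(\log n)$, we obtain $|a-a_0|\le4\epsilon$ for large $n$. ∎

#### Multi-Task

For a closed axis-parallel cube $\mathcal X'\subseteq\mathcal X$ of positive volume, define

$$
h_n(\mathcal X')=\max_{i\le u}\ \sup_{x\in\mathcal X'}\ \min\{|x-x_k|:k\le n,\ i_k=i,\ x_k\in\mathcal X'\}.
$$

**Theorem 7.** For every sampling rule, the following holds almost surely. Suppose that Assumption 1 is satisfied and that some cube $\mathcal X'$, which may depend on the sample path, satisfies

$$
h_n(\mathcal X')^d\log n\to0.\tag{5}
$$

Then

$$
\sup_{\theta\in\mathcal C_n}\big(\|\Sigma-\Sigma_0\|+\|A-A_0\|\big)\to0,\qquad\sup_{\theta\in\mathcal C_n}|\nu-\nu_0|=O(1/\log n).
$$

The proof needs a statistic that the rule cannot bias by selecting inputs. We use quadratic variations, as in [21], [22], on a fixed lattice. The lattice values are reconstructed from the data, with an error bound that holds for all designs at once.

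Let $\mathcal V\subset\mathbb Z^d$ and $\mathcal W\subset\mathbb R^u$ consist of the coordinate vectors and the sums of two distinct coordinate vectors. Fix an integer $\ell\ge s_+$. For $v\in\mathcal V$ and $w\in\mathcal W$, define $\kappa_\theta(v,w)>0$ by

$$
\kappa_\theta(v,w)^2=(w^T\Sigma w)\,(v^TA^{-1}v)^\nu\int|e^{\mathrm i\omega_1}-1|^{2\ell}|\omega|^{-2s}\,\mathrm d\omega .
$$

This function is continuous in $\theta$, and $\kappa_\theta\asymp e^{a/2}$.

**Lemma 8.** Fix a cube $\mathcal X'$ and $\delta\in(0,1/2)$. There are $\epsilon,c_\delta>0$ such that, for all sufficiently small $r$ and all $n$, there exist $\mathcal F_n$-measurable statistics $T_{v,w}$ with

$$
\sup_{\theta\in\Theta}\mathbb P_\theta\Big\{h_n(\mathcal X')\le\epsilon r,\ \max_{v,w}\Big|\frac{T_{v,w}}{r^\nu\kappa_\theta(v,w)}-1\Big|>\delta\Big\}\le Ce^{-c_\delta r^{-d}}.
$$

*Proof:* Let $\Gamma=r\mathbb Z^d\cap\mathcal X'$. For $g:\Gamma\to\mathbb R^u$, let $T_{v,w}(g)$ be the root mean square of those $\ell$-th differences of $w^Tg$ with step $rv$ that use only points of $\Gamma$. There are $\asymp r^{-d}$ such differences.

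*Exact values.* A change of variables gives

$$
\mathbb E_\theta T_{v,w}(f)^2=r^{2\nu}\,w^T\Sigma w\int\frac{|e^{\mathrm i\omega^Tv}-1|^{2\ell}}{(r^2\alpha^2+\omega^TA\omega)^s}\,\mathrm d\omega=r^{2\nu}\kappa_\theta^2\,(1+o(1)).
$$

The last step uses $\det A=1$ and dominated convergence, and is uniform because $\Theta'$ is compact.

The differences form a stationary lattice process. Its spectral density on $[-\pi,\pi]^d$ is at most

$$
Ce^ar^{2\nu}\,|e^{\mathrm i\omega^Tv}-1|^{2\ell}\sum_{k\in\mathbb Z^d}|\omega+2\pi k|^{-2s}\le C'e^ar^{2\nu},
$$

since $\ell\ge s$. This also bounds the norm of their covariance matrix. Hence $T_{v,w}(f)/(r^\nu\kappa_\theta)$ is a $Cr^{d/2}$-Lipschitz function of a standard Gaussian vector, and its mean is $1+o(1)$. By Gaussian concentration, it is within $\delta/2$ of $1$ except with probability $2e^{-c\delta^2r^{-d}}$.

*Reconstruction.* Put $h=\epsilon r$. We use local polynomial reproduction [23, Theorem 3.14]. It states that, if a finite subset of a cube has fill distance at most $h\le h_0$, then for each $x$ in the cube there are weights on the subset that

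- reproduce the value at $x$ of all polynomials of degree less than $\ell$,
- have absolute sum at most $C_1$,
- vanish outside the ball of radius $C_2h$ around $x$.

For each task choose the weights of least Euclidean norm, and apply them to the observations. This defines $\tilde f$ on $\Gamma$. Set $T_{v,w}=T_{v,w}(\tilde f)$ if $h_n(\mathcal X')\le h$, and $T_{v,w}=0$ otherwise.

The process $g(z)=e^{-a/2}h^{-\nu}f_i(hz)$ has spectral density at most $C|\omega|^{-2s}$. Split it into the parts $g_{\rm lo}$ and $g_{\rm hi}$ with frequencies $|\omega|\le1$ and $|\omega|>1$. Subtracting a Taylor polynomial of $g_{\rm lo}$ gives, for every design with $h_n(\mathcal X')\le h$,

$$
|\tilde f_i(x)-f_i(x)|\le Ce^{a/2}h^\nu\sum_W\ \sup_{|z-x/h|\le C_2}|W(z)|.\tag{6}
$$

Here $W$ ranges over $g_{\rm hi}$ and the $\ell$-th partial derivatives of $g_{\rm lo}$. The right side does not involve the design.

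Each $W$ is stationary with spectral density at most $C(1+|\omega|^2)^{-s_-}$. By Dudley's bound and the Borell–TIS inequality [24], each supremum in (6) has second moment at most $C$. Their root mean square over $\Gamma$ thus has mean at most $C$, and it equals

$$
|\Gamma|^{-1/2}\sup\Big\{\sum_{x\in\Gamma}c_xW(z_x):|\mathbf c|=1,\ |z_x-x/h|\le C_2\Big\}.
$$

If $1/\epsilon\ge2C_2+1$, the $z_x$ are $1$-separated. Each sum then has variance at most $C$ by Lemma 2(i). By the Borell–TIS inequality, the root mean square is at most $C+1$ except with probability $e^{-c|\Gamma|}$.

Outside these exceptional events, (6) and the triangle inequality give $|T_{v,w}(\tilde f)-T_{v,w}(f)|\le C\epsilon^{\nu_-}r^\nu\kappa_\theta$. Choose $\epsilon$ with $C\epsilon^{\nu_-}\le\delta/2$. ∎

*Proof of Theorem 7:* Condition (5) passes to subcubes. It therefore suffices to treat each of the countably many cubes with rational vertices.

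Fix $\delta$, and take $r=(M\log n)^{-1/d}$ with $c_\delta M\ge B+C_0+3$. Apply (3) to the events of Lemma 8 for $\theta\in\Theta_n^*$. Also apply Lemma 8 at $\theta_0$. Both bounds are summable in $n$, and (5) implies $h_n\le\epsilon r$ eventually. Thus the same statistic is close to $r^\nu\kappa_\theta$ and to $r^{\nu_0}\kappa_{\theta_0}$. For large $n$,

$$
\Big|\log\frac{r^{\nu}\kappa_\theta(v,w)}{r^{\nu_0}\kappa_{\theta_0}(v,w)}\Big|\le\log\frac{1+\delta}{1-\delta}\le3\delta\qquad\text{for all }\theta\in\mathcal C_n',\ v,\ w.\tag{7}
$$

In particular, $|a|\le C+2|\nu-\nu_0|\log(1/r)$. Since $\log(1/r)=O(\log\log n)$, inequality (4) turns this into $|a|\le C+o(1)(1+|a|)$. So $a$ is bounded on $\mathcal C_n'$. By (4) again, $|\nu-\nu_0|=O(1/\log n)$ and $r^{\nu-\nu_0}\to1$.

Let $\theta$ be a limit point of any sequence chosen from the sets $\mathcal C_n'$. Then $\nu=\nu_0$. As $\delta$ in (7) is arbitrary, $\kappa_\theta=\kappa_{\theta_0}$ on $\mathcal V\times\mathcal W$. Varying $v$ shows by polarization that $A^{-1}$ is a multiple of $A_0^{-1}$. Both have determinant one, so $A=A_0$. Varying $w$ gives $\Sigma=\Sigma_0$. Proposition 4(i) transfers the result to $\mathcal C_n$. ∎

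### C. Bayesian Inference

**Corollary 9.** Let $\Pi$ be a hyper-prior on $\Theta$ with $\Pi\{|\theta-\theta_0|\le\epsilon\}\ge\epsilon^{C}$ for small $\epsilon$. Under the respective hypotheses of Theorems 6 and 7, the hyper-posterior of the parameters named there converges almost surely to the point mass at their true values.

*Proof:* Eventually $Q_n(\theta_0)\le2n$. If $|\theta-\theta_0|\le cn^{-p-1}$, Lemma 3(i) gives $e^{-1/n}K_{\theta_0,n}\preceq K_{\theta,n}\preceq e^{1/n}K_{\theta_0,n}$. Then $\Lambda_n(\theta)\ge e^{-3}$ by (1). Hence $\int\Lambda_n\,\mathrm d\Pi\ge n^{1-B}$ eventually, provided that $B$ is large enough. The hyper-posterior mass outside $\mathcal C_n$ is then at most $1/n$. ∎

### Practical Considerations

The spacing conditions can be enforced by rounding. If the first $n$ inputs are specified with $o(n)$ binary digits per coordinate, then $L_n=o(n)$. Theorem 6 therefore covers any acquisition function that is maximized over the unused points of such a grid, including one that uses the current estimates.

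Condition (5) can be enforced by adding evaluations of all tasks on successively finer grids. Their number among the first $n$ evaluations only has to grow faster than $\log n$. The next section shows that no constant multiple of $\log n$ is enough.

## III. Counterexamples

Throughout this section, $\alpha=1$ and $A=I$ are known, and $0<\nu_-\le\nu_0\le\nu_+<1$.

**Theorem 10.** Let $d\ge1$ and $M>0$. In each setting below there is a sampling rule with

$$
\limsup_{n\to\infty}h_n(\mathcal X)^d\log n\le C_d/M,\tag{8}
$$

where $C_d$ depends only on $d$, and there are times $n_l\to\infty$ along which the stated limit holds in probability.

(i) Let $u=3$, let $\nu$ be known, and let $\Sigma_0=I$. The rule satisfies Assumption 1. The MLE over all positive definite matrices converges to a positive definite $\Sigma^*$ in which tasks 1 and 3 have correlation $(1+32M)^{-1/2}$. The hyper-posterior concentrates at $\Sigma^*$ for every continuous prior density that has compact support in the positive definite cone and is positive at $\Sigma^*$.

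(ii) Let $u=1$, $a_0=0$ and $\nu_-<\nu_0<\nu_+$. The $a$-component of the MLE over $\mathbb R\times[\nu_-,\nu_+]$ converges to a number $a^*<0$.

For large $M$, part (i) shows that (5) is sharp. For small $M$, the inputs still become dense for all tasks, yet two independent tasks appear almost perfectly correlated. The rule in (ii) violates Assumption 1, and shows that Theorem 6(ii) needs some spacing condition.

### A. Construction

Call $z_j=r_je_1$, with $r_j=3^{-j^3}$, the $j$-th *probe*, and put $\lambda_j=\delta_{z_j}-\delta_0$. Enumerate the dyadic points of $\mathcal X$ level by level, starting at $0$. Let $\mathcal G_m$ consist of the first $m$ dyadic points and the first $m$ probes. This set has $2m$ points and fill distance $O(m^{-1/d})$. Its dyadic points have denominators at most $2m$, so it is $r_m/(2m)$-separated.

The increments at the remaining probes are almost independent.

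**Lemma 11.** Uniformly in $\nu\in[\nu_-,\nu_+]$, the following holds.

(i) $\|\lambda_j\|_s^2=b_\nu r_j^{2\nu}(1+O(r_j^c))$, where $\log b_\nu$ is Lipschitz in $\nu$.

(ii) Let $G$ be the Gram matrix, for $\|\cdot\|_s$, of $(\delta_x)_{x\in\mathcal G_m}$ and finitely many $\lambda_j$ with $j>m$. Obtain $D$ from $G$ by setting to zero all off-diagonal entries that involve a $\lambda_j$. Then $\|D^{-1/2}GD^{-1/2}-I\|_F\le Ce^{-cm^2}$.

The second ingredient is a finite-horizon version of the feedback in [13, Example 1]. Bars denote running averages.

**Lemma 12.** Let $\varepsilon_k$ be i.i.d. and centered, with variance $\sigma^2$ and all moments finite. Fix $\gamma>0$ and $k_0=\lceil N^{3/4}\rceil$. Set $t_k=0$ for $k\le k_0$ and

$$
t_{k+1}=\bar t_k-\gamma\bar\varepsilon_k\qquad(k_0\le k<N).
$$

Put $\tilde t_k=t_k-\bar t_N$. Then, in probability as $N\to\infty$, $\max_k|t_k|\to0$ and

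$$
\frac{\sum_k\tilde t_k^2}{\log N}\to\frac{\gamma^2\sigma^2}4,\qquad\frac{\sum_k\tilde t_k\varepsilon_k}{\log N}\to\frac{\gamma\sigma^2}4,\qquad\sum_k\tilde t_k^2\varepsilon_k\to0 .
$$

Both lemmas are proved in Appendix B.

The rules run in epochs. Epoch $l$ has parameters $N_l$ and $m_l=\lceil M\log N_l\rceil$, chosen so that $m_l<N_l^4/2$ and $m_{l+1}\ge2N_l^4$. It first completes the evaluation of all tasks on $\mathcal G_1,\dots,\mathcal G_{m_l}$, in this order. It then runs a probing phase, described below, with probe indices in $(m_l,2N_l^4]$. Let $n_l$ be the end of the epoch.

Consider any time between the starts of the probing phases of epochs $l$ and $l+1$. Let $\mathcal G_j$ be the largest set completed so far. Then $j\ge m_l$ and $n\le12N_l^4+6(j+1)$, so $\log n\le4j/M+O(\log j)$. Since $h_n^d=O(1/j)$, this proves (8).

From now on, write $N=N_l$, $m=m_l$ and $n=n_l$. All inputs of earlier epochs lie in $\mathcal G_m$. The data therefore consist of the values on $\mathcal G_m$ and the increments observed in the current probing phase. The bound in Lemma 11(ii) is smaller than every power of $1/N$, which has two consequences.

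- By Pinsker's inequality, we may treat the normalized increments with indices in $(m,2N^4]$ as i.i.d. standard normal and independent of the values on $\mathcal G_m$. The error in total variation is $o(1)$.
- We may replace $G$ by $D$ in the likelihood. This changes log-determinants, and quadratic forms of polynomial size, by $o(1)$.

### B. Spurious Correlation

*Proof of Theorem 10(i):* The rule screens inputs with the supplementary tasks $g=(f_2,f_3)$. For $j=m+1,\dots,m+N^4$, it evaluates $g(z_j)$ and computes

$$
\zeta_j=\frac{g(z_j)-g(0)}{\|\lambda_j\|_{s_0}}\in\mathbb R^2 .
$$

Suppose that $k-1<N$ probes have been accepted. Probe $j$ is accepted if $|\zeta_j-(1,t_k)^T|\le1/N$. In that case the rule evaluates $f_1(z_j)$ and sets $\varepsilon_k=(f_1(z_j)-f_1(0))/\|\lambda_j\|_{s_0}$. The numbers $t_k$ follow Lemma 12 with $\gamma=\sqrt{8M}$.

New probes are visited in order. The first $n'$ inputs thus lie in $\mathcal G_{n'}$ for every $n'$, and Assumption 1 holds with $p=4$.

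Each $\varepsilon_k$ is a previously unseen coordinate, so the $\varepsilon_k$ are i.i.d. standard normal. While $|t_k|\le1$, each probe is accepted with conditional probability at least $cN^{-2}$. Hence $N$ probes are accepted with probability tending to one.

Parametrize $\Sigma$ by the covariance $\Sigma_g$ of $g$, the coefficient $\beta\in\mathbb R^2$ of the regression of $f_1$ on $g$, and the residual variance $\rho$. Since $g$ is observed wherever $f_1$ is, the likelihood is the product of a factor in $\Sigma_g$ and a linear regression likelihood in $(\beta,\rho)$. The final design for $g$ is deterministic, so $\hat\Sigma_g\to I$.

The regression estimate is $\hat\beta=V^{-1}b$. Separating the contributions of $\mathcal G_m$ and of the accepted probes gives

$$
V=2m(I+o_{\mathbb P}(1))+\sum_k\binom1{t_k}\binom1{t_k}^{T}+O_{\mathbb P}(1),\qquad b=O_{\mathbb P}(\sqrt m)+\sum_k\binom1{t_k}\varepsilon_k .
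$$

Let $P$ be the shear that maps $(1,t_k)^T$ to $(1,\tilde t_k)^T$. Then $P\to I$, and Lemma 12 gives

$$
PVP^T=\begin{pmatrix}N(1+o_{\mathbb P}(1))&o_{\mathbb P}(\log N)\\ o_{\mathbb P}(\log N)&(2M+\frac{\gamma^2}4+o_{\mathbb P}(1))\log N\end{pmatrix},\qquad
Pb=\begin{pmatrix}O_{\mathbb P}(\sqrt N)\\(\frac\gamma4+o_{\mathbb P}(1))\log N\end{pmatrix}.
$$

Therefore $\hat\beta\to(0,\beta^*)^T$, where $\beta^*=\gamma/(8M+\gamma^2)=(32M)^{-1/2}$. Also $b^TV^{-1}b=O_{\mathbb P}(\log N)$, so $\hat\rho\to1$. The fitted correlation tends to $\beta^*/\sqrt{1+\beta^{*2}}=(1+32M)^{-1/2}$.

Normalized as a density in $(\Sigma_g,\beta,\rho)$, the likelihood is the product of an inverse-Wishart and a normal-inverse-gamma density. It concentrates at the MLE, because both sample sizes and $\lambda_{\min}(V)$ diverge. Multiplication by a bounded prior density that is continuous and positive at the limit preserves this concentration. ∎

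### C. Underestimated Scale

*Proof of Theorem 10(ii):* The probing phase has $N$ steps. At step $k$, the rule evaluates the unused probe with the smallest index $j_k\ge N^4(1+t_k)^{1/3}$. In this formula $t_k$ is clipped to $[-\frac12,\frac12]$, which has no effect with probability tending to one. Set

$$
\xi_k=\frac{f(z_{j_k})-f(0)}{\|\lambda_{j_k}\|_{s_0}},\qquad\varepsilon_k=\xi_k^2-1,
$$

and use Lemma 12 with $\gamma=1$ and $\sigma^2=2$.

We have $j_k^3=N^{12}(1+t_k+O(N^{-3}))$. Put $\tau=2N^{12}(\nu-\nu_0)\log3$. By Lemma 11(i), the logarithm of the variance that $\theta$ assigns to the $k$-th normalized increment is

$$
\psi_k=a-\tau(1+t_k)+O\big((1+|\tau|)N^{-3}\big).\tag{9}
$$

By Lemma 3(i), the Gram matrix on $\mathcal G_m$ is within a factor $e^{Cm^3|\nu-\nu_0|}$ of $e^a$ times its true value. Let $Q_{\mathcal G}\sim\chi^2_{2m}$ be the true quadratic form on $\mathcal G_m$.

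We first localize the MLE $\hat\theta$. Since the scale is free, $Q_n(\hat\theta)=n$. Hence, at the MLE, $e^{-a-Cm^3}Q_{\mathcal G}\le2n$ and $\xi_k^2e^{-\psi_k}\le2n$. With probability tending to one, this gives

$$
a\ge-Cm^3,\qquad\psi_k\ge\log\xi_k^2-\log(2n).
$$

On the other hand, $\Lambda_n(\hat\theta)\ge1$ and (1) give

$$
2ma+\sum_k\psi_k\le Q_n(\theta_0)+Cm^4=O_{\mathbb P}(N).
$$

Together these bounds imply $|a|+|\psi_1|=O_{\mathbb P}(N\log N)$. By (9), also $|\tau|=O_{\mathbb P}(N\log N)$.

The error terms are therefore negligible at the MLE. With $b=a-\tau(1+\bar t_N)$, we obtain $-2\log\Lambda_n=\Phi+o_{\mathbb P}(1)$ there, where

$$
\Phi=2ma+Q_{\mathcal G}(e^{-a}-1)+Nb+\sum_k\xi_k^2\big(e^{-b+\tau\tilde t_k}-1\big).
$$

The same approximation holds at $b=0$ for any fixed $\tau$. Such a point is admissible for large $N$, since $\nu_0$ is interior.

Write $b=b'\sqrt{\log N/N}$. The function $\Phi$ is convex in $(b',\tau)$. For fixed $(b',\tau)$, a second-order expansion and Lemma 12 give

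$$
\frac{\Phi}{\log N}\to\frac{b'^2}2+2M(\tau+e^{-\tau}-1)+\frac\tau2+\frac{\tau^2}4 .
$$

The limit has a unique minimizer $(0,a^*)$. Its $\tau$-derivative at zero is $1/2$, so $a^*<0$.

Pointwise convergence in probability of convex functions is uniform on compact sets [25]. The value of $\Phi$ at the MLE exceeds its value at $(0,a^*)$ by at most $o_{\mathbb P}(1)$. By convexity, $(\hat b',\hat\tau)\to(0,a^*)$, and hence $\hat a\to a^*$. ∎

## IV. Conclusion and Outlook

Kernel comparisons that hold for all designs give a consistency theory for adaptively sampled Matérn processes. Under weak spacing conditions, the smoothness and the isotropic single-task scale are recovered by every sampling rule. For the full multi-task model, the condition $h_n^d\log n\to0$ is sufficient and cannot be replaced by a small constant bound.

Several questions remain. The counterexamples use $\nu_0<1$ and are tailored to the true parameter, so they do not show that a common acquisition function fails. We do not know whether the condition $L_n=o(n)$ in Theorem 6(ii), or the logarithmic rate for the smoothness, is optimal. Noisy observations are not covered, and there the fill distance would have to be replaced by a measure that also counts repetitions.

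## References

[1] H. Zhang, "Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics," *J. Amer. Statist. Assoc.*, vol. 99, 2004.

[2] C. G. Kaufman and B. A. Shaby, "The role of the range parameter for estimation and prediction in geostatistics," *Biometrika*, vol. 100, 2013.

[3] T. Karvonen, "Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation," *SIAM/ASA J. Uncertain. Quantif.*, vol. 11, 2023.

[4] S. J. Petit, "An asymptotic study of the joint maximum likelihood estimation of the regularity and the amplitude parameters of a Matérn model on the circle," arXiv:2209.07791.

[5] M. Korte-Stapff, T. Karvonen, and É. Moulines, "Smoothness estimation for Whittle–Matérn processes on closed Riemannian manifolds," arXiv:2401.00510.

[6] A. B. Simas and J. Wallin, "Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling," arXiv:2610.09105.

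[7] A. Qaqish, S. Banerjee, and D. Li, "Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with a Matérn kernel," arXiv:2611.29841.

[8] "Efficient estimation for Gaussian fields under infill asymptotics: a unified theory," arXiv:2612.19977.

[9] A. D. Bull, "Convergence rates of efficient global optimization algorithms," *J. Mach. Learn. Res.*, vol. 12, 2011.

[10] F. Berkenkamp, A. P. Schoellig, and A. Krause, "No-regret Bayesian optimization with unknown hyperparameters," *J. Mach. Learn. Res.*, vol. 20, 2019.

[11] H. Wang, "Convergence rates of GP-UCB with estimated covariance parameters," arXiv:2612.01049.

[12] C. Hvarfner, S. Daulton, M. Balandat, and E. Bakshy, "Pitfalls and remedies for multi-task Bayesian optimization," arXiv:2607.09073.

[13] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

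[14] J. O. Lübsen and A. Eichler, "An analysis of safety guarantees in multi-task Bayesian optimization," arXiv:2503.08555.

[15] A. Capone, A. Lederer, and S. Hirche, "Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications," in *Proc. ICML*, 2022.

[16] J. O. Lübsen, C. Hespe, and A. Eichler, "Towards safe multi-task Bayesian optimization," in *Proc. L4DC*, 2024.

[17] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, vol. 23, 1995.

[18] L. Schwartz, "On Bayes procedures," *Z. Wahrsch. Verw. Gebiete*, vol. 4, 1965.

[19] J. Bect, F. Bachoc, and D. Ginsbourger, "A supermartingale approach to Gaussian process based sequential design of experiments," *Bernoulli*, vol. 25, 2019.

[20] F. J. Narcowich, J. D. Ward, and H. Wendland, "Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions," *Constr. Approx.*, vol. 24, 2006.

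[21] E. Anderes, "On the consistent separation of scale and variance for Gaussian random fields," *Ann. Statist.*, vol. 38, 2010.

[22] W.-L. Loh, S. Sun, and J. Wen, "On fixed-domain asymptotics, parameter estimation and isotropic Gaussian random fields with Matérn covariance functions," *Ann. Statist.*, vol. 49, 2021.

[23] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[24] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[25] D. Pollard, "Asymptotics for least absolute deviation regression estimators," *Econometric Theory*, vol. 7, 1991.

## Appendix

### A. Proof of Lemma 2

Let $\chi$ be the self-convolution of a smooth, even, nonnegative bump supported in the ball of radius $1/4$. Then $\hat\chi\ge0$, and $\hat\chi\ge c$ on the unit ball. For $R\ge1/q$, separation gives

$$
\int|\hat\mu(\omega)|^2\hat\chi(\omega/R)\,\mathrm d\omega=(2\pi R)^d\chi(0)|\mathbf c|^2.\tag{10}
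$$

Thus $\int_{|\omega|\le R}|\hat\mu|^2\le CR^d|\mathbf c|^2$. Summing over dyadic shells yields

$$
\int_{|\omega|>1/q}|\hat\mu|^2(1+|\omega|^2)^{-s}\,\mathrm d\omega\le Cq^{2s-d}|\mathbf c|^2.\tag{11}
$$

These two bounds give the upper bound in (i). The lower bound follows from (10) with $R=1/q$ and

$$
(1+|\omega|^2)^{-s}\ge q^{2s}(1+|q\omega|^2)^{-s}\ge c\,q^{2s}\hat\chi(q\omega).
$$

For $\mu\ne0$, the function $s\mapsto\log\|\mu\|_s$ is convex and nonincreasing. Fix $\sigma\in(d/2,s_1)$ and split $\|\mu\|_\sigma^2$ at $|\omega|=1/q$. The inner part is at most $(2/q^2)^{s_1-\sigma}\|\mu\|_{s_1}^2$. By (11) and (i), the outer part is at most $Cq^{2(\sigma-s_1)}\|\mu\|_{s_1}^2$. The chord over $[\sigma,s_1]$ thus has slope at least $-\log(C/q)$. By convexity, so does every chord to its right. This proves (ii).

For fixed $\sigma>d/2$, the restrictions to $\mathcal X$ of $H^\sigma(\mathbb R^d)$ and of the $2\pi$-periodic space $H^\sigma$ coincide, with equivalent norms. By duality,

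$$
\|\mu\|_\sigma^2\asymp\sum_{k\in\mathbb Z^d}|\hat\mu(k)|^2(1+|k|^2)^{-\sigma}
$$

for measures on $\mathcal X$. Under the hypothesis of (iii), this gives $\|\mu\|_{s_2+1}\le(C/R)\|\mu\|_{s_2}$. Every chord to the left of $s_2$ therefore has slope at most $\log(C/R)$. ∎

### B. Auxiliary Results

*Proof of Lemma 11:* Choose $\eta>0$ with $\nu_--\eta>0$ and $\nu_++\eta<1$. Scaling gives

$$
\|\lambda_j\|_s^2=r_j^{2\nu}\int|e^{\mathrm i\omega_1}-1|^2(r_j^2+|\omega|^2)^{-s}\,\mathrm d\omega .
$$

Let $b_\nu$ be this integral with $r_j$ replaced by $0$. It is positive, finite and smooth for $\nu\in(0,1)$. Part (i) follows from

$$
0\le|\omega|^{-2s}-(r^2+|\omega|^2)^{-s}\le Cr^{2\eta}|\omega|^{-2s-2\eta}.
$$

The scaling formula also gives $\|\lambda_j\|_{s+\eta}\le Cr_j^\eta\|\lambda_j\|_s$. For $\mu$ supported on $\mathcal G_{j-1}$, the Cauchy–Schwarz inequality and Lemma 2(ii) yield

$$
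|\langle\lambda_j,\mu\rangle_s|\le\|\lambda_j\|_{s+\eta}\|\mu\|_{s-\eta}\le C\Big(\frac{2jr_j}{r_{j-1}}\Big)^{\eta}\|\lambda_j\|_s\|\mu\|_s\le Ce^{-cj^2}\|\lambda_j\|_s\|\mu\|_s .
$$

For $j>m$, this applies to an orthonormal basis of the measures on $\mathcal G_m$ and to all earlier $\lambda_i$. The squared Frobenius norm in (ii) is therefore at most $C\sum_{j>m}je^{-2cj^2}$. ∎

*Proof of Lemma 12:* We have $\|\bar\varepsilon_k\|_{L^8}\le Ck^{-1/2}$, and $\bar t_{k+1}=\bar t_k-\gamma\bar\varepsilon_k/(k+1)$ for $k\ge k_0$. Hence $t_k$ and $\bar t_k$ have $L^8$-norm $O(N^{-3/8})$, and $\max_k|t_k|=O_{\mathbb P}(N^{-1/4})$.

Put $Z=\sum_{k=k_0}^{N-1}\frac k{k+1}\bar\varepsilon_k^2$. The updating formulas for sample variances and covariances give

$$
\sum_k\tilde t_k^2=\gamma^2Z,\qquad\sum_k\tilde t_k\varepsilon_k=\gamma Z-\gamma\sum_{k=k_0}^{N-1}\frac k{k+1}\bar\varepsilon_k\varepsilon_{k+1}.
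$$

The last sum is a martingale with variance $O(\log N)$. Moreover, $\mathbb EZ=\frac{\sigma^2}4\log N+O(1)$. For $k\le j$,

$$
\operatorname{cov}(\bar\varepsilon_k^2,\bar\varepsilon_j^2)=(k/j)^2\operatorname{var}(\bar\varepsilon_k^2)\le C/j^2,
$$

so $\operatorname{var}Z=O(\log N)$. This proves the first two limits.

Finally,

$$
\sum_k\tilde t_k^2\varepsilon_k=\sum_kt_k^2\varepsilon_k-2\bar t_N\sum_kt_k\varepsilon_k+\bar t_N^2\sum_k\varepsilon_k .
$$

The three sums on the right are martingales, because $t_k$ depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. By the moment bounds, each of the three terms is $O_{\mathbb P}(N^{1/2-3/4})$. ∎
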